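\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proofpart}[1]{\par\medskip\noindent\emph{#1}}

\title{Short Hardness Proofs for\\ Offline Time-Independent Multi-Agent Path Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the intractability of \emph{OTIMAPP (Offline Time-Independent Multi-Agent Path Planning)}.
The problem asks for one path per agent such that all agents arrive at their goals under every fair schedule.
Okumura, Bonnet, Tamura, and D\'efago proved that finding a solution is NP-hard and that verifying one is co-NP-complete.
We derive the first result by letting clause agents choose the direction of a single edge per variable, and the second by turning Hamiltonian cycles directly into deadlocks.
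Both results are obtained for directed and for undirected graphs, whether or not paths are required to be simple.
\end{abstract}

\section{Introduction}
Agents that share a graph without sharing a clock can block one another forever.
The smallest example is a head-on meeting: two agents stand at the two ends of an edge, and each waits for the other to leave.
OTIMAPP, introduced by Okumura et al.~\cite{obtd}, asks for paths on which no permanent blocking occurs, in whatever order the agents move.

The main results of~\cite{obtd} are that
(1)~finding a solution is NP-hard on digraphs,
(2)~finding a solution with simple paths is NP-hard on undirected graphs, and
(3)~verification is co-NP-complete.
Their proofs are reductions from 3-SAT that use five kinds of gadgets in total.
This paper proves the same results with less machinery.
The contributions fall into two parts.

\medskip\noindent
$\blacktriangleright$~\emph{For finding solutions, head-on meetings suffice.}
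In Sec.~\ref{sec:finding}, a variable is one edge and a clause is one agent, who picks a literal by crossing such an edge in one direction.
There are no variable agents, literal agents, or clause triangles.
On undirected graphs, we do not simulate one-way edges.
We only put a second agent behind each clause agent.
The argument also covers non-simple paths, a case announced without proof in a footnote of~\cite{obtd}.

\medskip\noindent
$\blacktriangleright$~\emph{For verification, a deadlock is a Hamiltonian cycle.}
A cycle of waiting agents contains no agent twice.
In Sec.~\ref{sec:verification}, the agents are the arcs of a digraph with $n$ vertices, and a counter modulo $n$ forces the cycle to be long.
All paths are given by one formula.

\medskip
The only external facts used are the NP-completeness of SAT (satisfiability of a formula in conjunctive normal form) and of deciding whether a digraph has a Hamiltonian cycle~\cite{karp}.
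Earlier work, including the ideas we borrow, is discussed in Sec.~\ref{sec:related}.

\section{Problem Definition}
We use the model of~\cite{obtd}.
An \emph{instance} consists of a directed or undirected graph $G$ without loops and a finite set of agents, each with a start and a goal in $G$.
Different agents have different starts and different goals.
A \emph{path} $\pi_i$ for agent $i$ is a walk in $G$ from its start to its goal, and $\pi_i[t]$ denotes its $t$-th vertex.
The path is \emph{simple} if it repeats no vertex.

Fix one path per agent.
A \emph{configuration} records the index that each agent has reached on its path; initially, all indexes are one.
An agent at its last index is \emph{finished}.
An unfinished agent $i$ at index $t$ \emph{wants} the vertex $\pi_i[t+1]$, and is \emph{blocked} if another agent stands there.

A \emph{schedule} is an infinite sequence of agents, activated one at a time.
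An activated agent moves one step along its path unless it is finished or blocked.
The schedule is \emph{fair} if it contains each agent infinitely often.
The paths form a \emph{solution} if all agents finish under every fair schedule.
\emph{OTIMAPP} asks whether an instance has a solution, and \emph{verification} asks whether given paths form one.

\paragraph{Remarks}
A configuration is \emph{reachable} if a finite sequence of moves leads to it from the initial one.
Every such sequence is the beginning of a fair schedule.
Hence, in a solution, all agents can still finish from every reachable configuration.

\section{Solution Analysis}
This section recalls the two ways in which an execution can fail.

\begin{definition}[cyclic deadlock]
A \emph{potential cyclic deadlock} consists of distinct agents $i_1,\dots,i_k$, $k\ge 2$, and indexes $t_1,\dots,t_k$ such that $\pi_{i_j}[t_j+1]=\pi_{i_{j+1}}[t_{j+1}]$ for all $j$, with subscripts modulo $k$.
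It is \emph{reachable} if these agents have these indexes in some reachable configuration.
\end{definition}

\begin{definition}[terminal deadlock]
A \emph{reachable terminal deadlock} is a reachable configuration in which some agent is blocked by a finished agent.
\end{definition}

The following observation is Theorem~3.5 of~\cite{obtd}.
We include its proof to be self-contained.

\begin{lemma}[solution condition]
\label{lem:condition}
A set of paths is a solution if and only if it has no reachable deadlock, cyclic or terminal.
\end{lemma}
\begin{proof}
The blocked agents in a deadlock never move again, so a solution has no reachable deadlock.
Conversely, suppose that a fair schedule leaves some agent unfinished.
Only finitely many moves are possible, so the configuration is eventually constant.
By fairness, every unfinished agent is then blocked.
Start at an unfinished agent and repeatedly pass to the agent blocking it.
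We either meet a finished agent or close a cycle.
\end{proof}

\section{Computational Complexity}
We treat finding solutions in Sec.~\ref{sec:finding} and verifying them in Sec.~\ref{sec:verification}.

\subsection{Finding Solutions}
\label{sec:finding}
Both reductions are from SAT.
We regard a clause as a set of literals and discard every clause that contains a literal together with its negation.
The formula is satisfiable exactly when we can pick a literal $\ell_C$ from each clause $C$ so that no two picked literals are complementary.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  every node/.style={circle,draw,inner sep=0pt,minimum size=7mm,font=\small}]
\node (y) at (0,1.2) {$y$};
\node (ny) at (1.4,1.2) {$\lnot y$};
\node (x) at (0,0) {$x$};
\node (nx) at (1.4,0) {$\lnot x$};
\node (nz) at (0,-1.2) {$\lnot z$};
\node (z) at (1.4,-1.2) {$z$};
\node (hC) at (-1.4,0.6) {$h_C$};
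\node (gC) at (2.8,0.6) {$g_C$};
\node (hD) at (2.8,-0.6) {$h_D$};
\node (gD) at (-1.4,-0.6) {$g_D$};
\node[dashed] (sC) at (-2.6,0.6) {$s_C$};
\node[dashed] (rC) at (-3.8,0.6) {$r_C$};
\node[dashed] (sD) at (4.0,-0.6) {$s_D$};
\node[dashed] (rD) at (5.2,-0.6) {$r_D$};
\foreach \a/\b in {x/nx,y/ny,z/nz} \draw[<->,thick] (\a)--(\b);
\foreach \a/\b in {hC/x,hC/y,nx/gC,ny/gC,hD/nx,hD/z,x/gD,nz/gD}
  \draw[->] (\a)--(\b);
\draw[dashed] (rC)--(sC)--(hC);
\draw[dashed] (rD)--(sD)--(hD);
\end{tikzpicture}
\caption{The instance for the clauses $C=x\lor y$ and $D=\lnot x\lor z$.
\emph{solid}: the digraph of Thm.~\ref{thm:directed}.
\emph{dashed}: the tails added in Thm.~\ref{thm:undirected}, where all directions are dropped.}
\label{fig:finding}
\end{figure}

\begin{theorem}[hardness on digraphs]
\label{thm:directed}
OTIMAPP is NP-hard on directed graphs, whether or not paths are required to be simple.
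\end{theorem}
\begin{proof}
Figure~\ref{fig:finding} shows an example.

\proofpart{A. Construction.}
Take one vertex for each literal, and join $x$ and $\lnot x$ in both directions for each variable $x$.
For each clause $C$, add a \emph{hub} $h_C$, a vertex $g_C$, and the arcs
\[
h_C\to\ell \quad\text{and}\quad \lnot\ell\to g_C \qquad (\ell\in C).
\]
One agent $a_C$ has start $h_C$ and goal $g_C$.

\proofpart{B. A solution gives a satisfying assignment.}
The first step of $a_C$ leads to a literal $\ell_C\in C$.
Its second step leads to $\lnot\ell_C$, because every other arc out of $\ell_C$ ends at a sink $g_D$ with $D\ne C$.
If $\ell_D=\lnot\ell_C$ for two clauses, then one move each by $a_C$ and $a_D$ produces a cyclic deadlock.
So no two picked literals are complementary.

\proofpart{C. A satisfying assignment gives a solution with simple paths.}
Pick a true literal $\ell_C$ in each clause $C$ and give $a_C$ the path $(h_C,\ell_C,\lnot\ell_C,g_C)$.
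Every step goes forward in the order: hubs, true literals, false literals, goals.
Thus there is no cyclic deadlock.
No agent visits the goal of another, so there is no terminal deadlock.
By Lemma~\ref{lem:condition}, the paths form a solution.
\end{proof}

Without directions, an agent might take a detour through the hub or the goal of another clause.
We prevent this by making every hub a goal and letting the agents start in dead ends.

\begin{theorem}[hardness on undirected graphs]
\label{thm:undirected}
OTIMAPP is NP-hard on undirected graphs, whether or not paths are required to be simple.
\end{theorem}
\begin{proof}
We modify the previous instance.

\proofpart{A. Construction.}
Drop all directions, and attach a tail $r_C - s_C - h_C$ to each hub, using two new vertices.
The agent $a_C$ now starts at $s_C$ and keeps its goal $g_C$.
A new agent $b_C$, its \emph{follower}, has start $r_C$ and goal $h_C$.

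\proofpart{B. A solution gives a satisfying assignment.}
Fix a solution, with arbitrary paths.
We claim that
\begin{equation}
a_C \text{ visits neither } h_D \text{ nor } g_D \text{ for any } D\ne C. \tag{$*$}
\end{equation}
Hold $a_C$ and $b_C$ at their starts, and move the other agents until none of them can move.
Now $h_C$ is vacant, since otherwise $a_C$ and $b_C$ would be blocked as well and nobody could ever move.
So none of the other agents is adjacent to $a_C$ or $b_C$.
Each of them is therefore finished or blocked by another of them, and none will move again.
As we have a solution, they are all finished.
They occupy every $h_D$ and $g_D$ with $D\neq C$ forever, while $a_C$ still has its whole path to travel.
This proves~$(*)$.

The agent $a_C$ starts in $U_C=\{r_C,s_C,h_C\}\cup C$ and ends outside this set.
Every edge leaving $U_C$ joins some $\ell\in C$ to $\lnot\ell$ or to a vertex excluded by~$(*)$.
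Hence the first step of $a_C$ out of $U_C$ goes from a literal $\ell_C\in C$ to $\lnot\ell_C$.

Suppose that $\ell_D=\lnot\ell_C$ for two clauses; in particular, $\ell_C\notin U_D$.
From the initial configuration, move $a_C$ alone until it is about to leave $U_C$.
Then move $a_D$ alone until it is about to leave $U_D$.
During each run, the only other agent in the set is the follower.
The follower cannot block the run, because the two agents would then be in a head-on deadlock in their tail.
So both runs are completed, leaving $a_C$ at $\ell_C$ wanting $\ell_D$ and $a_D$ at $\ell_D$ wanting $\ell_C$.
This is a deadlock, a contradiction.
So no two picked literals are complementary.

\proofpart{C. A satisfying assignment gives a solution with simple paths.}
Pick a true literal $\ell_C$ in each clause $C$.
Give $a_C$ the path $(s_C,h_C,\ell_C,\lnot\ell_C,g_C)$ and $b_C$ the path $(r_C,s_C,h_C)$.
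Every step goes forward in the order: $r$-vertices, $s$-vertices, hubs, true literals, false literals, $g$-vertices.
Thus there is no cyclic deadlock.
A terminal deadlock would need $b_C$ to be at $h_C$ while $a_C$ is still at $s_C$, but $b_C$ cannot overtake $a_C$.
By Lemma~\ref{lem:condition}, the paths form a solution.
\end{proof}

\subsection{Verification}
\label{sec:verification}
One construction handles potential deadlocks, reachable deadlocks, and verification.

\begin{lemma}[Hamiltonian cycles as deadlocks]
\label{lem:hamilton}
Given a digraph $H$, we can construct in polynomial time an instance, directed or undirected as desired, and a set of simple paths for it, such that no agent visits the goal of another and the following are equivalent:
(1)~$H$ has a Hamiltonian cycle,
(2)~there is a reachable cyclic deadlock,
(3)~there is a potential cyclic deadlock.
\end{lemma}
\begin{proof}
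First replace each vertex $v$ of $H$ by an arc $v^-\to v^+$, and each original arc $v\to w$ by $v^+\to w^-$.
This does not change whether $H$ has a Hamiltonian cycle.
So we may assume that $H$ has no loops and that every vertex has in-degree one or out-degree one.
Let $n$ be its number of vertices.

\proofpart{A. Construction.}
Take a \emph{shared} vertex $(v,t)$ for each vertex $v$ of $H$ and each $t\in\mathbb{Z}/n\mathbb{Z}$.
The agents are the arcs of $H$.
The agent $e\colon v\to w$ has its own \emph{private} vertices $p_e^0,\dots,p_e^n$, and its path is the concatenation of the segments
\[
p_e^t\;\to\;(v,t)\;\to\;(w,t+1)\;\to\;p_e^{t+1}
\qquad (t=0,\dots,n-1).
\]
The graph $G$ consists of the steps of these paths, taken as arcs or as undirected edges.
Each path is simple because $v\ne w$, and each goal is private.
Clearly (2) implies~(3).

\proofpart{B. A Hamiltonian cycle gives a reachable cyclic deadlock.}
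Let the cycle have arcs $e_t\colon v_t\to v_{t+1}$ for $t=0,\dots,n-1$, with subscripts modulo $n$.
For each $t$ in turn, move the agent $e_t$ alone to $p_{e_t}^t$.
It is never blocked, because all other agents stand on their private vertices.
Then move each $e_t$ one more step, to $(v_t,t)$.
Now $e_t$ wants $(v_{t+1},t+1)$, where $e_{t+1}$ stands.

\proofpart{C. A potential cyclic deadlock gives a Hamiltonian cycle.}
Each vertex of the deadlock lies on the paths of two agents, so it is shared.
Hence each agent $v\to w$ of the deadlock stands at some $(v,t)$ and wants $(w,t+1)$.
By the first coordinates, these agents form a closed walk in $H$ that repeats no arc.
By the second coordinates, its length is a positive multiple of $n$.
The walk cannot pass through a vertex twice, since that would take two incoming and two outgoing arcs.
It is therefore a cycle of length $n$.
\end{proof}

\begin{theorem}[hardness of verification]
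\label{thm:verification}
Verification is co-NP-complete.
Detecting a potential cyclic deadlock and detecting a reachable cyclic deadlock are both NP-complete.
These statements hold on directed and on undirected graphs, whether or not paths are required to be simple.
\end{theorem}
\begin{proof}
A potential cyclic deadlock can be checked directly.
A reachable deadlock of either kind is certified by a sequence of at most $\sum_i|\pi_i|$ moves.
So both detection problems are in NP and, by Lemma~\ref{lem:condition}, verification is in co-NP.

Lemma~\ref{lem:hamilton} shows that both detection problems are NP-hard.
Its paths have no terminal deadlock, so they form a solution exactly when $H$ has no Hamiltonian cycle.
\end{proof}

\section{Related Work}
\label{sec:related}
\emph{OTIMAPP} and its hardness are due to Okumura et al.~\cite{obtd}.
Theorems~\ref{thm:directed} and~\ref{thm:undirected} contain their Theorems~4.1 and~4.2, and Theorem~\ref{thm:verification} contains their Lemma~4.3 and Theorem~4.4.
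Their reduction for digraphs, which draws on Nebel~\cite{nebel}, has an agent for every variable and every literal occurrence.
Their reduction for undirected graphs adds a two-agent gadget for every one-way edge, and this gadget relies on paths being simple.
We claim no priority for the case of non-simple paths, which they announced.
Our comparisons concern the conference paper and its appendix; we have not examined the proofs in the journal version~\cite{journal}.

In \emph{graph orientation}, Arkin and Hassin~\cite{ah} showed that it is NP-complete to decide whether a mixed graph can be oriented so as to connect given terminal pairs.
The encoding of a variable by the direction of an edge and of a clause by a terminal pair comes from that problem.
Theorem~\ref{thm:directed} observes that the threat of a head-on meeting enforces such an orientation.
The additional ingredient in Theorem~\ref{thm:undirected} is the dead-end argument for~$(*)$.
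Okumura and Tixeuil~\cite{ot} also use one agent per clause, in a model with crash faults, together with variable agents and one-way gadgets.

A potential cyclic deadlock is a \emph{rainbow} closed walk when each step is colored by its agent.
The related problem of finding a rainbow path between two given vertices is NP-complete~\cite{cfmy}, and hardness results for deadlocks in packet-switching networks go back to Toueg and Steiglitz~\cite{ts}.
In Lemma~\ref{lem:hamilton}, vertex splitting and layering are standard devices, and the private vertices play the role of the vacation vertices of~\cite{obtd}.
The reduction in~\cite{obtd} produces paths of bounded length, although its statement does not require this; the paths in Lemma~\ref{lem:hamilton} have length $3n$.

\section{Conclusion}
This paper reproved the hardness of finding and of verifying OTIMAPP solutions.
Finding is hard already because two agents may meet head-on, and verification is hard because the agents in a waiting cycle must be distinct.
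Neither result depends on edge directions or on whether paths may revisit vertices.

\end{document}
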